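# Adaptive parameters for the Levenberg-Marquardt method at isolated singular solutions: Jacobian rank n−2 suffices and rank n−3 does not

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fast local convergence of the Levenberg-Marquardt (LM) method is usually proved under a local error bound, which fails at every isolated singular solution. We determine the Jacobian ranks for which adaptive LM parameters and bounded step sizes can always restore nearly linear convergence. Suppose that a real analytic system in $n$ unknowns has an isolated solution where the Jacobian has rank at least $n-2$. We give a rule which, from nearby starting points and with two suitable tuning constants, reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ LM steps. No further regularity is assumed. For rank $n-3$, no such rule exists. Given any bound on the step sizes, we construct a polynomial system with isolated solutions, and a truncated open cone of starting points, from which every LM sequence stays at distance at least $c/k$ from the solutions after $k$ steps. The parameters may be chosen with full knowledge of the system, and the residual need not decrease.

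**Keywords:** systems of nonlinear equations; Levenberg-Marquardt method; adaptive parameters; singular solution; lower bound

**Mathematics Subject Classification:** 65H10, 65K05, 90C30

## 1. Introduction

This paper concerns the iterative solution of

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is real analytic. We write $J$ for the Jacobian, $X^*$ for the solution set, $\|\cdot\|$ for the 2-norm and $\Phi=\frac12\|F\|^2$.

The Levenberg-Marquardt (LM) step $d(x,\lambda)$ is the least-norm solution of

$$(J(x)^TJ(x)+\lambda I)d=-J(x)^TF(x). \tag{1.2}$$

An *LM sequence* is any sequence of the form

$$x_{k+1}=x_k+\alpha_kd(x_k,\lambda_k),\qquad \lambda_k\ge0,\quad\alpha_k\ge0. \tag{1.3}$$

Much of the literature is devoted to choosing $\lambda_k$. Yamashita and Fukushima [13] take $\lambda_k=\|F(x_k)\|^2$, and Fan and Yuan [7] take $\|F(x_k)\|^\delta$ with $\delta\in[1,2]$. Both obtain quadratic convergence under the local error bound

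$$c\operatorname{dist}(x,X^*)\le\|F(x)\|. \tag{1.4}$$

Behling, Gonçalves and Santos [2] use $\|J^TF\|$ in both the parameter and the error bound. Zheng, Chen and Ma [14] switch adaptively between $\|J^TF\|^{\delta}$ and $\|J^TF\|^{-\delta}$. They prove quadratic convergence under

$$c\operatorname{dist}(x,X^*)\le\|J(x)^TF(x)\|. \tag{1.5}$$

The conclusions of [14] suggest that its hypotheses hold for all real analytic functions. However, analyticity gives only a Hölderian error bound. Both (1.4) and (1.5) fail at an isolated solution where $J$ has a nontrivial kernel, as for $F(x)=x^2$. Yet the method of [14] performs well on test problems whose Jacobians have rank $n-1$ or $n-2$ at a solution. This raises a natural question: *can adaptive parameters make the LM method fast on every analytic system?*

The known results leave this open. Ahookhosh et al. [1] prove local convergence under the Łojasiewicz gradient inequality, with a rate that is sublinear in general. Izmailov, Kurennoy and Solodov [9] obtain linear convergence from a starlike domain under 2-regularity. Deflation [8, 11] restores quadratic convergence, but it changes the system and uses higher derivatives.

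The closest work is that of Davis, Drusvyatskiy and Jiang [4]. By alternating short and long gradient steps, they reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps under fourth-order growth. Their result suggests that the answer might be positive once the residual is allowed to increase.

We show that the answer depends on the rank at the solution.

- **Rank at least $n-2$** (Theorem 2.1). Near every isolated solution of this kind, an explicit rule with $\alpha_k\le1$ and suitable tuning constants needs $O(\log^2(1/\varepsilon))$ LM steps. The solution may be degenerate to any order.
- **Rank $n-3$** (Theorem 3.1). For every $A>0$ there are a polynomial system and a truncated open cone of starting points such that every LM sequence with $\alpha_k\le A$ satisfies $\operatorname{dist}(x_k,X^*)\ge c/k$ for $k\ge1$.

The second result excludes all rules for $\lambda_k$ at once, including nonmonotone rules and rules that know the solution. We know of no earlier lower bound of this kind for zero-residual problems.

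Section 2 presents the new rule and its local convergence. Section 3 proves the lower bound. Section 4 illustrates the scope of both theorems, and Section 5 concludes.

## 2. Local convergence of an adaptive LM method for rank at least n−2

We begin with a formula used throughout the paper. Where $F(x)\ne0$, put $\sigma=F/\|F\|$ and

$$g=\nabla\log\|F\|=J^TF/\|F\|^2,\qquad H=\sigma'^T\sigma'.$$

For $\theta\in\mathbb R$ and $e\in\mathbb R^n$,

$$\|\theta F+Je\|^2=\|F\|^2\big((\theta+g^Te)^2+e^THe\big). \tag{2.1}$$

Let $\lambda=\mu\|F\|^2$, suppose that $M=H+\mu I$ is positive definite, and put

$$s=s(x,\mu)=g^TM^{-1}g=\max_{e\ne0}\frac{(g^Te)^2}{e^TMe}.$$

Then (1.2) reads $(gg^T+M)d=-g$, so that

$$d=-\frac{M^{-1}g}{1+s},\qquad g^Td=-\frac{s}{1+s},\qquad d^TMd\le\min\Big\{\frac14,\frac1{1+s}\Big\}. \tag{2.2}$$

In particular, one LM step determines $s$.

Given a radius $R>0$ and an integer $\ell$, define the corrector $\mathcal C(x)=x+d(x,\sqrt R)$, and let $\mathcal C^\ell$ be its $\ell$-fold composition. Call $x$ *ready* if $s(x,16/R^2)\le\ell$.

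To *test* a point $z$ means the following. If $z$ is ready, or if at least $\ell^2\log(1/R)$ tests have been made with the current $R$, set $x:=z$ and jump to Step 5 below. The algorithm stops if it meets a zero of $F$.

**Algorithm 2.1.**

*Step 1:* Given $x=x_0$, $R=R_0\in(0,1)$ and an integer $\ell\ge1$.

*Step 2:* Set $x:=\mathcal C^\ell(x)$ and test $x$.

*Step 3:* Compute $d=d(x,\|J^TF\|^2/\|F\|^2)$, and define

$$z(\alpha)=\mathcal C^\ell(x+\alpha d),\qquad\psi(\alpha)=\nabla\Phi(z(\alpha))^Td.$$

Test $z(\alpha)$ for $\alpha=1/\ell,2/\ell,\dots,1$. If $\psi<0$ at all these values, set $x:=z(1)$ and repeat Step 3.

*Step 4:* Take a grid value $\bar\alpha$ with $\psi(\bar\alpha)\ge0$ and bisect $[0,\bar\alpha]$ repeatedly. Test $z(\alpha)$ at each midpoint $\alpha$. The midpoint replaces the left endpoint if $\psi(\alpha)<0$, and the right endpoint otherwise.

*Step 5:* Set $x:=x+d(x,16\|F(x)\|^2/R^2)$ and $R:=(1-\frac1{400\ell})R$. Go to Step 2.

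The accepted points form an LM sequence with $\lambda_k>0$ and $0<\alpha_k\le1$. The alternation of short and long steps follows the ravine idea used in [4].

**Assumption 2.1.** *(a) $F$ is real analytic near an isolated solution $x^*$. (b) $\operatorname{rank}J(x^*)\ge n-2$.*

We take $x^*=0$. By the Łojasiewicz inequality, there is $P\ge1$ with $\|F(x)\|\ge\|x\|^P$ near $0$.

The first two lemmas use only part (a). Lemma 2.1 is an approximate Euler identity. Its proof adapts the curve selection argument behind the Bochnak–Łojasiewicz inequality (see [10]). The facts about subanalytic sets that we use are in [3, 6].

**Lemma 2.1.** *There is $\gamma>0$ with the following property. For every $x\ne0$ with $r=\|x\|$ small, there are $\xi\in\mathbb R^n$ and $\theta\in[1,P]$ such that*

$$\|\xi-x\|\le r^{1+\gamma},\qquad|g^T\xi-\theta|\le r^\gamma,\qquad\xi^TH\xi\le r^{2\gamma}. \tag{2.3}$$

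*In particular, $\|g\|\ge1/(2r)$ and $\|\nabla\Phi(x)\|\ge r^{2P}$.*

*Proof.* On a small punctured ball, the function

$$\eta(x)=\inf_{\xi\in\mathbb R^n,\ \theta\in[1,P]}\Big(\frac{\|\xi-x\|}{\|x\|}+\frac{\|J\xi-\theta F\|}{\|F\|}\Big)$$

is globally subanalytic. Suppose that it does not tend to $0$ at the origin. Curve selection gives an analytic arc $x(\tau)=\tau^a(u+O(\tau))$, $u\ne0$, along which $\eta$ stays away from $0$.

Write $F(x(\tau))=\tau^b(f+O(\tau))$ with $f\ne0$. Then $a\le b\le Pa$. The choice $\xi=\tau x'(\tau)/a$ and $\theta=b/a$ gives $\eta(x(\tau))=O(\tau)$, a contradiction.

Thus $\sup_{\|x\|=r}\eta(x)\to0$. By its Puiseux expansion, this supremum is less than $r^\gamma$ for some $\gamma>0$ and all small $r$. Now (2.1) gives (2.3). The last assertions follow from (2.3) and $\nabla\Phi=\|F\|^2g$. ∎

**Lemma 2.2.** *Let $r=\|x\|>0$ be small, $\mu\ge1/(4r^2)$, $d=d(x,\mu\|F\|^2)$ and $\alpha\in[0,1]$. Then*

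$$\|x+\alpha d\|^2\le r^2-\frac{\alpha}{4\mu(1+s)}+36r^{2+2\gamma}.$$

*Proof.* Put $u=(1+s)^{-1/2}$. By (2.2), $d^THd+\mu\|d\|^2\le u^2$ and

$$\mu\,\xi^Td=-u^2g^T\xi-\xi^THd. \tag{2.4}$$

Using (2.3) and $1\le2r\sqrt\mu$, we get

$$\mu\,x^Td\le-(1-r^\gamma)u^2+3r^{1+\gamma}\sqrt\mu\,u.$$

Hence

$$\mu(2x^Td+\|d\|^2)\le-\tfrac12u^2+6r^{1+\gamma}\sqrt\mu\,u\le-\tfrac14u^2+36\mu r^{2+2\gamma}.$$

The claim follows since $\alpha^2\le\alpha$. ∎

In the rest of this section, $\ell$ is large and $R$ is small depending on $\ell$. The symbol $o(1)$ denotes a quantity that these two choices make arbitrarily small. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $F$. Let $\Pi$ be the orthogonal projector onto $\ker J(0)$.

Call $z$ *corrected* if $\|z\|\ge R/8$ and $z=\mathcal C^\ell(y)$ for some $y$ with $\|y\|\le2R$.

**Lemma 2.3.** *(a) The map $\mathcal C$ extends holomorphically to the complex ball $\|y\|\le2R^{3/4}$, where $\mathcal C(y)=\Pi y+O(R^{1/4}\|y\|)$.*

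*(b) For real $y$ with $\|y\|\le3R$, we have $\mathcal C'(y)=\Pi+O(R^{1/4})$, $\Phi(\mathcal C(y))\le\Phi(y)$ and*

$$\nabla\Phi(\mathcal C(y))=\Pi\nabla\Phi(y)+O(R^{1/2}\|\nabla\Phi(y)\|). \tag{2.5}$$

*(c) At a corrected point $z$,*

$$\|(I-\Pi)g\|\le CR^{1/4}\|g\|,\qquad\|F\|\|g\|\le CR,\qquad\|(I-\Pi)z\|\le CR^2.$$

*Proof.* (a) Put $\lambda=\sqrt R$. Since $J^TJ=J(0)^TJ(0)+O(\|y\|)$, we have

$$B:=\lambda(J^TJ+\lambda I)^{-1}=\Pi+O(\lambda+\|y\|/\lambda).$$

Also $J^TF=J^TJy+O(\|y\|^2)$. Therefore $\mathcal C(y)=By+O(\|y\|^2/\lambda)$.

(b) The estimate of $\mathcal C'$ follows from (a) by Cauchy's inequality. Let $d=\mathcal C(y)-y$. On the segment from $y$ to $y+d$ we have $\nabla^2\Phi=J(y)^TJ(y)+O(R)$. By (1.2),

$$\Phi(y+d)\le\Phi(y)-(\lambda-CR)\|d\|^2,\qquad\nabla\Phi(y+d)=-\lambda d+O(R\|d\|).$$

Since $-\lambda d=B\nabla\Phi(y)$, this proves (b).

(c) Let $q_i=\nabla\Phi(\mathcal C^i(y))$. If $\|\Pi q_i\|<R^{1/4}\|q_i\|$, then (2.5) gives $\|q_{i+1}\|\le R^{1/5}\|q_i\|$. For $\ell\ge10P+6$ this cannot happen for all $i<\ell$, because $\|q_\ell\|\ge(R/8)^{2P}$.

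Once $\|\Pi q_i\|\ge R^{1/4}\|q_i\|$, (2.5) gives $\|(I-\Pi)q_{i+1}\|\le CR^{1/4}\|q_{i+1}\|$. The same then holds at all later steps, which proves the first inequality.

It follows that $\|J^TF\|\le2\|J\Pi\|\|F\|\le CR\|F\|$, which is the second inequality. Lemma 2.1 now gives $\|F(z)\|\le CR^2$. Hence $J(0)z=O(R^2)$, which proves the third. ∎

The next lemma is where the rank assumption enters. If $\ker J(0)$ is a plane and $\Pi x\ne0$, let $\tau(x)$ be a unit vector in this plane orthogonal to $\Pi x$.

**Lemma 2.4.** *Let $x$ be corrected and not ready, and let $d$ be the step in Step 3. Then $\ker J(0)$ is a plane, and*

$$\frac g{\|g\|}=\pm\tau(x)+o(1),\qquad\frac d{\|d\|}=-\frac g{\|g\|}+o(1),\qquad\frac1{4\|g\|}\le\|d\|=o(1)R.$$

*Proof.* By Lemma 2.3(c), $x/\|x\|$ is within $o(1)$ of $\ker J(0)$, whose dimension is at most two. This gives the following principle.

(∗) If a unit vector is within $o(1)$ of $\ker J(0)$ and is orthogonal to $x/\|x\|$ up to $o(1)$, then the kernel is a plane and the vector equals $\pm\tau(x)+o(1)$.

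Since $\ell<s(x,16/R^2)\le R^2\|g\|^2/16$, we have $\|g\|\ge4\sqrt\ell/R$. Also $|g^T\xi|\le P+1$. Thus (∗) applies to $g/\|g\|$.

By the definition of $s$, there is $e^*$ with $\|e^*\|\le R/4$, $e^{*T}He^*\le1$ and $g^Te^*\ge\sqrt\ell$. Let $e=e^*-a\xi$ be its component orthogonal to $\xi$. Then $|a|\le3$, so that

$$e^THe\le4,\qquad g^Te\ge\sqrt\ell-3(P+1)\ge2.$$

By (2.1), $\|Je\|\le\sqrt2\|F\|\|g\|\|e\|\le CR\|e\|$. Thus (∗) applies to $e/\|e\|$, and $(g^Te)^2\ge\frac12\|g\|^2\|e\|^2$.

Step 3 uses $\mu=\|g\|^2$, and

$$s(x,\|g\|^2)\ge\frac{(g^Te)^2}{e^THe+\|g\|^2\|e\|^2}\ge\frac13.$$

By (2.2), $g^Td\le-1/4$ and $1/4\le\|g\|\|d\|\le1/2$. This gives the bounds on $\|d\|$.

Moreover, $\|Jd\|\le\|F\|\le CR\|d\|$, and (2.4) gives

$$|\xi^Td|\le(P+2)/\|g\|^2=o(1)R\|d\|.$$

So (∗) applies to $d/\|d\|$ as well. The sign is fixed by $g^Td<0$. ∎

**Lemma 2.5.** *Let Step 3 start at a corrected point $x$ that is not ready, with $R/4\le\|x\|\le3R/2$. Then every $z(\alpha)$, $0\le\alpha\le1$, is corrected. If no tested grid point is ready, one of the following holds:*

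*(a) $\psi<0$ on the grid, and $\Phi(z(1))\le(1-c)\Phi(x)$;*

*(b) $\psi\ge0$ at some grid value, and the bisection meets a ready point within $C\log(1/R)$ tests.*

*Proof.* Lemmas 2.3 and 2.4 give

$$z(\alpha)=x+o(1)R,\qquad z'(\alpha)=d+o(1)\|d\|.$$

So $z(\alpha)$ is corrected, and $\tau(z(\alpha))=\pm\tau(x)+o(1)$. Put $\phi(\alpha)=\Phi(z(\alpha))/\|F(x)\|^2$.

If $z(\alpha)$ is not ready, Lemma 2.4 shows that $\nabla\Phi(z(\alpha))$ makes an angle $o(1)$ with $d$ or $-d$. Then $\phi'(\alpha)$ has the sign of $\psi(\alpha)$, and Lemma 2.1 gives

$$|\psi(\alpha)|\ge R^{2P+1}\|d\|. \tag{2.6}$$

By (2.5) and Lemma 2.3(c), $\nabla\Phi(z(0))=\nabla\Phi(x)+o(1)\|\nabla\Phi(x)\|$. Hence $\psi(0)<0$ and (2.6) holds at $0$. We also have $\phi(0)\le1/2$ and $\phi'(0)\le-1/8$.

Suppose that $\psi\ge0$ at a grid value. We have $|\psi'|\le C\|d\|^2\le\|d\|$. By (2.6), the bisection interval has length at least $R^{2P+1}$ until a ready point is met. This proves (b).

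Otherwise $\phi'<0$ at $0,1/\ell,\dots,1$. By Lemma 2.3(a), $\phi$ is holomorphic on $|\alpha|\le R^{-1/4}$ and bounded there by $R^{-2P-1}$. Cauchy's inequalities give $\phi'=Q+o(1)$ on $[0,1]$, where $Q$ is a polynomial of degree at most $8P+8$.

Put $B=\max_{[0,1]}|Q|$, so that $B\ge1/9$. Norms on polynomials of bounded degree are equivalent, so $|Q'|\le CB$ on $[0,1]$ and $\int_0^1|Q|\ge cB$. The first bound and the signs on the grid give $Q\le o(1)B$ on $[0,1]$. Therefore

$$\phi(1)-\phi(0)\le-\int_0^1|Q|+o(1)B\le-c/18.$$

This proves (a). ∎

**Theorem 2.1.** *Let Assumption 2.1 hold. For every sufficiently large $\ell$ there is $\bar R>0$ with the following property. If $\|x_0-x^*\|\le R_0\le\bar R$, then after $j$ passes through Step 5, Algorithm 2.1 has*

$$\|x-x^*\|\le\Big(1-\frac1{400\ell}\Big)^jR_0.$$

*It reaches $\|x-x^*\|\le\varepsilon$ after $O(\ell^4\log^2(1/\varepsilon))$ evaluations of $F$ and $J$ and solutions of (1.2), counting all trial points.*

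*Proof.* Consider a pass that starts with $\|x\|\le R$. The limit on the number of tests bounds its cost by $O(\ell^3\log(1/R))$.

By Lemmas 2.1, 2.2 and 2.3(a), each LM step in Steps 2–4 multiplies the norm of the point by at most $1+CR^{\min\{2\gamma,1/4\}}$. For small $R$, all these steps together multiply it by at most $1+\frac1{1000\ell}$. Let $z$ be the point that enters Step 5.

*Case I: $\|z\|\le R/2$.* By (2.2), Step 5 moves by at most $R/8$. The new point has norm at most $5R/8$.

*Case II: $\|z\|>R/2$.* Then the point produced in Step 2 and every starting point of Step 3 had norm at least $R/4$. At these points $\Phi\ge\frac12(R/4)^{2P}$. By Lemma 2.5(a), Step 3 is repeated at most $C\log(1/R)$ times.

With Lemma 2.5(b), a ready point is met within $C\ell\log(1/R)$ tests. For large $\ell$ this is below the limit, so $z$ is ready. By Lemma 2.2, the squared norm of the new point is at most

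$$R^2\Big[\Big(1+\frac1{1000\ell}\Big)^2-\frac1{128\ell}+CR^{2\gamma}\Big]\le R^2\Big(1-\frac1{200\ell}\Big).$$

In both cases the new point lies within the new radius. Summing the costs of $O(\ell\log(1/\varepsilon))$ passes proves the last assertion. ∎

## 3. Slow convergence of every LM sequence for rank n−3

We first construct a system in three unknowns that defeats all step sizes up to a small constant $\omega$. Lemma 3.5 will extend this to any bound.

In Lemmas 3.1–3.4, the constants $c$, $C$ and those in $O(\cdot)$ are absolute and do not depend on $\omega$. The number $\omega>0$ is fixed last, small enough for all the estimates.

For $x=(x_1,x_2,x_3)$, put

$$t=\omega x_1,\qquad v=x_2,\qquad w=\tfrac12(\|x\|^2-1).$$

Define $G=(G_1,G_2,G_3)$ and $F_0:\mathbb R^3\to\mathbb R^{12}$ by

$$G_1=w^2+t^{10}v,\qquad G_2=t^{50}(w+t^6),\qquad G_3=t^{130}+v^{130},$$

$$F_0=(x_1G,\ x_2G,\ x_3G,\ wG). \tag{3.1}$$

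The zeros of $F_0$ are $(0,0,\pm1)$, and its Jacobian vanishes at both.

The idea is as follows. For fixed $t$, the set $G_1=0$ is a thin parabola lying along the unit sphere, with one leg inside the sphere and one outside. Near the parabola's tip, a long step in $t$ is possible only close to the point $(v,w)=(-t^2,-t^6)$ on the inner leg.

A step from the inner leg that is much longer than $t^3$ lands beyond the outer leg, because the sphere is curved. The way back passes around the tip and then along the inner leg. This last part has length about $t^2$ and must be covered in steps of length $O(t^3)$.

We turn to the proof. The vector $(x,w)\in\mathbb R^4$ has norm $1+w$. Splitting its derivative into parts parallel and orthogonal to it gives

$$\|F_0+F_0'd\|^2=(1+w)^2\|G+Nd\|^2+\|G\|^2\|d\|^2, \tag{3.2}$$

where $N$ has rows $n_i=\nabla G_i+G_ix/(1+w)$. Explicitly, with $e_i$ the coordinate vectors,

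$$n_1=a_0x+t^{10}e_2+10\omega t^9v\,e_1,\qquad a_0=2w+\frac{G_1}{1+w},$$

$$n_2=t^{50}b,\qquad b=\Big(1+\frac{w+t^6}{1+w}\Big)x+\omega\frac{50w+56t^6}{t}e_1,$$

$$n_3=130\omega t^{129}e_1+130v^{129}e_2+\frac{G_3}{1+w}x.$$

We work in

$$U=\{x:\ t>0,\ |v|\le t,\ |w|\le t\}.$$

There $t\le2\omega$, $b=x+O(\omega)$ and $n_1=2wx+t^{10}e_2+O(\omega(|w|+t^{10}))$. The vectors $x,e_2$ are orthonormal up to $O(\omega)$, so

$$c(|w|+t^{10})\le\|n_1\|\le C(|w|+t^{10}). \tag{3.3}$$

By (3.2), every LM step of $F_0$ in $U$ has the form

$$d=-(N^TN+\nu I)^{-1}N^TG,\qquad\nu=\frac{\lambda+\|G\|^2}{(1+w)^2}\ge\frac{\|G\|^2}2. \tag{3.4}$$

In particular, $\|d\|\le1$ and $\|Nd\|\le\|G\|$.

Let $p=\alpha d$ with $0\le\alpha\le\omega$. A superscript $+$ denotes a value at $x+p$. Then

$$t^+=t+\omega e_1^Tp,\qquad v^+=v+e_2^Tp,\qquad w^+=w+x^Tp+\tfrac12\|p\|^2. \tag{3.5}$$

We distinguish three cases.

- *Case 1:* $|G_1|\ge t^{20}$.
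- *Case 2:* $|G_1|<t^{20}$ and $\|(G_1,G_2)\|\ge t^{60}$.
- *Case 3:* $\|(G_1,G_2)\|<t^{60}$.

Put

$$Q=I-\frac{n_1n_1^T}{\nu+\|n_1\|^2},\qquad\chi=\frac{n_1^Tb}{\nu+\|n_1\|^2},\qquad y=w+t^6-\chi G_1.$$

Define $u_1=-a_1n_1$ and $u_2=-a_2Qb=-a_2(b-\chi n_1)$, where

$$a_1=\frac{\alpha G_1}{\nu+\|n_1\|^2},\qquad a_2=\begin{cases}0&\text{in Case 1,}\\[2pt] \dfrac{\alpha y}{\nu t^{-100}+b^TQb}&\text{in Case 2.}\end{cases}$$

**Lemma 3.1.** *Let $x\in U$. In Cases 1 and 2, $p=u_1+u_2+u_3$, where*

$$\|u_3\|\le Ct^{18}(\|u_1\|+\|u_2\|),\qquad\|u_1\|^2\le\omega a_1G_1,\qquad\|u_2\|^2\le\omega a_2y.$$

*Moreover, $\|p\|\le C\omega(|v|+|w|+t^2)$. In Case 2 we also have*

$$y=w+t^6+O(t^{10}),\qquad\|u_1\|\le Ct^{10},\qquad|b^Tu_2|\le|y|.$$

*Proof.* We first show that in Case 2,

$$\|b\times n_1\|\ge ct^{10}. \tag{3.6}$$

Choose $a'=O(|w|+t^{20})$ so that the multiples of $x$ cancel in $n_1-a'b$. Since $w^2\le t^{10}|v|+t^{20}$, we get $n_1-a'b=t^{10}(e_2+O(\omega))$. This gives (3.6).

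Let $\hat G,\hat N$ consist of the first row of $G,N$ in Case 1, and of the first two rows in Case 2. Let $\tilde G,\tilde N$ be the remaining rows. Let $\hat d$ be given by (3.4) for $\hat G,\hat N$, with the same $\nu$. The Sherman–Morrison formula gives $\alpha\hat d=u_1+u_2$. Also $\|\hat d\|\le1$ and

$$(N^TN+\nu I)(d-\hat d)=-\tilde N^T(\tilde G+\tilde N\hat d).$$

Hence $\nu\|d-\hat d\|$ is $O(t^{100})$ in Case 1 and $O(t^{258})$ in Case 2.

Let $\varsigma$ be the least singular value of $\hat N$. Since $\nu\ge\|\hat G\|^2/2$,

$$\nu\|\hat d\|\ge\frac{\nu\varsigma\|\hat G\|}{\nu+\|\hat N\|^2}\ge c\varsigma\|\hat G\|^3.$$

By (3.3) and (3.6), $\varsigma\ge ct^{10}$ in Case 1 and $\varsigma\ge ct^{60}$ in Case 2. So the right side is at least $ct^{70}$ and $ct^{240}$, respectively. This proves the bound on $u_3$.

The bounds on $\|u_1\|^2$, $\|u_2\|^2$ and $b^Tu_2$ follow from the definitions and $Q^2\preceq Q$. Next,

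$$\|u_1\|\le\omega|G_1|/\|n_1\|\le C\omega(|v|+|w|).$$

In Case 2, $|G_1|/\|n_1\|\le Ct^{10}$, which gives the claims on $u_1$ and $y$. Finally, $b^TQb\ge\|b\times n_1\|^2/\|n_1\|^2$. Therefore, in Case 2,

$$\|u_2\|\le\frac{\omega|y|}{(b^TQb)^{1/2}}\le C\omega\frac{w^2+t^{12}}{t^{10}}\le C\omega(|v|+t^2).$$

This completes the bound on $\|p\|$. ∎

**Lemma 3.2.** *Let $x\in U$. In Case 3, $w=-t^6+O(t^{10})$, $v=-t^2+O(t^6)$ and*

$$\|p\|\le Ct,\qquad|e_2^Tp|\le Ct^2,\qquad|x^Tp|\le Ct^6.$$

*Proof.* The first two claims follow from the bounds on $G_2$ and $G_1$. Also $\|G\|\le2t^{60}$.

Suppose that $\|N\xi\|\le\theta t^{60}$, where $\theta\in\{0,2\}$. The second row and then the first give

$$|x^T\xi|\le C(\omega t^5|\xi_1|+\theta t^{10}),\qquad|\xi_2|\le C(\omega t|\xi_1|+\theta t^6). \tag{3.7}$$

Consequently,

$$n_3^T\xi=130\omega t^{129}\xi_1(1+O(t))+O(\theta t^{140}).$$

If $x_1\le1/2$, then $|x_3|\ge1/2$, so the map $\xi\mapsto(\xi_1,\xi_2,x^T\xi)$ has a bounded inverse. Taking $\theta=0$ shows that $N$ is invertible. Taking $\theta=2$ shows that $\xi=-N^{-1}G$ satisfies $\|\xi\|\le Ct/\omega$. By (3.4), $\|d\|\le\|\xi\|\le Ct/\omega$.

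If $x_1>1/2$, the same bound on $d$ follows from $\|d\|\le1$. In either case, apply (3.7) to $d$ and use $\alpha\le\omega$. ∎

We next show that the iterates cannot leave the region where these estimates hold. Put

$$\hat t=t/\|x\|,\qquad\hat v=v/\|x\|,\qquad L_0=\hat v^2+\tfrac12w^2,\qquad L=L_0+\tfrac18|G_1|.$$

**Lemma 3.3.** *There is an absolute constant $K$ with the following properties. For $x\in U$, we have $t^+=(1+O(\omega))t$, and:*

*(a) if $v^2+w^2<10^4t^4$, then $L^+\le K(\hat t^+)^4$;*

*(b) otherwise, $L^+\le L$ and $|(\hat t^+)^2-\hat t^2|\le\omega(L-L^+)$.*

*Proof.* The estimate of $t^+$ follows from (3.5) and Lemmas 3.1 and 3.2. In (a), the same results give $|v^+|+|w^+|\le Ct^2$, which proves the claim.

In (b), Case 3 cannot occur. In Case 2 we must have $v\le-99t^2$, and hence

$$|w|\ge9t^6,\qquad t^{10}|v|\le2w^2,\qquad\tfrac12\le y/w\le2,\qquad|\chi|\le C/|w|.$$

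In particular, $a_2w\ge0$. Define

$$\Gamma=|a_1|(|G_1|+\|n_1\|^2)+a_2w.$$

By (3.3) and Lemma 3.1,

$$|a_1|(w^2+t^{10}|v|)\le C\Gamma,\qquad\|p\|^2\le C\omega\Gamma,\qquad\|u_3\|\le Ct^8\Gamma,\qquad|G_1|\|p\|\le C\omega\Gamma. \tag{3.8}$$

The gradients

$$\nabla\hat v=\frac{e_2}{\|x\|}-\frac{vx}{\|x\|^3},\qquad\nabla\hat t=\frac{\omega e_1}{\|x\|}-\frac{tx}{\|x\|^3}$$

are orthogonal to $x$. Substituting the formulas for $n_1$ and $b$ gives

$$\nabla L_0^Tn_1=2G_1+O(\omega)(w^2+t^{10}|v|),\qquad\nabla L_0^Tb=w+O(\omega)(|w|+t^6),$$

$$\nabla\hat t^{\,T}n_1=O(\omega^2t^9|v|),\qquad\nabla\hat t^{\,T}b=O(\omega^2(|w|+t^6)/t).$$

Taylor's formula and (3.8) now yield

$$L_0^+\le L_0-2a_1G_1-a_2w+C\omega\Gamma. \tag{3.9}$$

Since the Hessian of $\hat t^2$ is $O(\omega^2)$, they also yield $|(\hat t^+)^2-\hat t^2|\le C\omega^2\Gamma$.

For the remaining term of $L$, note that

$$|G_1+n_1^Tu_1|=|G_1|-|a_1|\|n_1\|^2,\qquad|n_1^Tu_2|\le|a_2||n_1^Tb|\le3a_2w.$$

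As $\nabla G_1=n_1+O(|G_1|)$, (3.8) gives

$$|G_1^+|\le|G_1|-|a_1|\|n_1\|^2+3a_2w+C\omega\Gamma.$$

Together with (3.9), this gives $L^+\le L-\Gamma/10$ for small $\omega$. Part (b) follows. ∎

Define

$$W=\{x:\ t>0,\ L\le K\hat t^4\},\qquad V=\{x:\ t>0,\ 4L<\hat t^2\}.$$

Since $\hat t\le\omega$, we have $W\subset V\subset U$. A step of type (a) in Lemma 3.3 lands in $W$. A step of type (b) decreases neither $\hat t^2-4L$ nor $K\hat t^4-L$. Hence *both $V$ and $W$ are invariant*.

On $W$ we have $|v|,|w|\le Ct^2$. We measure progress along the inner leg by

$$D=\max\{0,-E/t^{12}\},\qquad E=\max\{w,0\}^2+t^{10}v.$$

Thus $D\le C$ on $W$, and $D=1+O(t^4)$ in Case 3.

**Lemma 3.4.** *The function $\Psi=(1+2D)/t$ satisfies $\Psi^+\le\Psi+C$ for all $x\in W$.*

*Proof.* We begin with a consequence of (3.5). There is an absolute constant $C_1$ such that

$$w+x^Tp\ge-Ct^6\ \text{ and }\ \|p\|>C_1t^3\quad\Longrightarrow\quad D^+=0. \tag{3.10}$$

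Indeed, $w^+\ge(C_1^2/2-C)t^6$, while $(t^+)^{10}|v^+|\le Ct^{12}$.

Suppose first that Case 3 holds and $\|p\|>C_1t^3$. Lemma 3.2 and (3.10) give $D^+=0$. Hence $\Psi^+=1/t^+\le2/t\le\Psi$.

For every other step, $t^+=t+O(t^2)$. It then suffices to prove

$$D^+\le D+Ct. \tag{3.11}$$

We may assume $D^+>0$. Then both terms of $E^+$ are $O(t^{12})$. So $D^+=-\bar E/t^{12}+O(t)$, where $\bar E=\max\{w^+,0\}^2+t^{10}v^+$. It remains to show that

$$\bar E\ge\min\{E,0\}-Ct^{13}. \tag{3.12}$$

*Suppose $w\ge0$.* Then $E=G_1$, Case 3 does not occur, and $\|p\|\le C\omega t^2$. The function $\max\{w,0\}^2$ is convex and nondecreasing, so (3.5) gives

$$\bar E\ge G_1+2w\,x^Tp+t^{10}e_2^Tp=G_1+n_1^Tp+O(t^2|G_1|+t^{13}).$$

If $G_1>-t^{20}$, use $|n_1^Tp|\le\omega\|G\|\le\omega|G_1|+t^{50}$ to get $\bar E\ge-Ct^{13}$.

If $G_1\le-t^{20}$, Case 1 holds and $|G_1|\le Ct^{12}$. Then $n_1^Tu_1\ge0$, so $n_1^Tp\ge-Ct^{18}$. Thus $\bar E\ge G_1-Ct^{13}$.

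*Suppose $w<0$.* Then $E=t^{10}v$ and $\bar E\ge t^{10}v^+$. So it suffices to show that $v^+\ge\min\{v,0\}-Ct^3$.

In Case 1, $|a_1a_0v|\le C\|u_1\||v|\le Ct^4$. Therefore $e_2^Tp=-a_1t^{10}+O(t^4)$. By (3.3),

$$a_1t^{10}\le C\omega t^{10}\frac{w^2+t^{10}\max\{v,0\}}{w^2+t^{20}}\le C\omega(t^{10}+\max\{v,0\}),$$

which gives the required bound.

In Case 2, $|w|\le Ct^6$, so $b=(1+O(t^6))x+O(t^5)e_1$. Lemma 3.1 gives $|b^Tp|\le Ct^6$, and hence $|x^Tp|\le Ct^6$. In Case 3, the same bounds on $w$ and $x^Tp$ hold by Lemma 3.2. In both cases, (3.10) and $D^+>0$ force $\|p\|\le C_1t^3$. Hence $v^+\ge v-C_1t^3$.

This proves (3.12), and therefore (3.11). ∎

To allow larger step sizes, we use the standard immersions of spheres by spherical harmonics [5].

**Lemma 3.5.** *For every integer $q\ge1$ there is a polynomial map $F_1$ with $\|F_1\|=\|F_0\|^q$ and the following property. At every point where $F_0\ne0$, each LM step of $F_1$ equals an LM step of $F_0$ multiplied by a number in $(0,11/q]$.*

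*Proof.* Let the components of $Y$ be a basis of the harmonic homogeneous polynomials of degree $q$ on $\mathbb R^{12}$, orthonormal on the unit sphere. By orthogonal invariance, we can scale $Y$ so that $\|Y(z)\|=\|z\|^q$. For the same reason, $Y$ multiplies the metric of the sphere by a constant $c_q$. The components are eigenfunctions of the spherical Laplacian with eigenvalue $q(q+10)$. Taking traces gives $c_q=q(q+10)/11\le q^2$.

Put $F_1=Y\circ F_0$. Let $g,H$ be the quantities of Section 2 for $F_0$. The factor $(x,w)$ in (3.1) gives $H\succeq(1+w)^{-2}I$, so (2.2) also applies with $\mu=0$. The corresponding quantities for $F_1$ are $qg$ and $c_qH$. Thus each LM step of $F_1$ is

$$-\frac{qM^{-1}g}{c_q+q^2s},\qquad M=H+\mu I,\quad s=g^TM^{-1}g,$$

for some $\mu\ge0$. Its ratio to the step (2.2) of $F_0$ is

$$\frac{q(1+s)}{c_q+q^2s}\le\frac q{c_q}\le\frac{11}q.$$

This is the claim. ∎

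In the final theorem, subscripts on $x$ again denote iterates.

**Theorem 3.1.** *Let $n\ge3$ and $A>0$. There are a polynomial map $F:\mathbb R^n\to\mathbb R^m$ and constants $c,\beta>0$ with the following properties.*

*(a) $F$ has exactly two zeros, and its Jacobian has rank $n-3$ at both.*

*(b) There is a truncated open cone $\Omega$, with vertex at a zero $x^*$, such that every LM sequence with $x_0\in\Omega$, $\lambda_k\ge0$ and $0\le\alpha_k\le A$ satisfies*

$$\operatorname{dist}(x_k,X^*)\ge\frac c{k+\|x_0-x^*\|^{-1}},\qquad\|F(x_k)\|\ge\frac c{(k+\|x_0-x^*\|^{-1})^\beta}$$

*for all $k\ge0$. In particular, no such sequence converges R-linearly to a solution, or at the rate of Theorem 2.1.*

*Proof.* Let $n=3$, and take $F=F_1$ with $q\ge11A/\omega$. Part (a) is clear. By Lemma 3.5, the given sequence is an LM sequence of $F_0$ with step sizes at most $\omega$.

Let $x^*=(0,0,1)$ and

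$$\Omega=\{x^*+z:\ 0<z_1<\omega/10,\ |z_2|,|z_3|<\omega z_1/10\}.$$

On $\Omega$ we have $|v|\le t/10$ and $|w|\le t/6$, so $L\le\hat t^2/8$. Thus all iterates lie in $V$.

Let $k_0\le\infty$ be the first index with $x_{k_0}\in W$. A step of type (a) in Lemma 3.3 lands in $W$. So for $k<k_0$, all steps leading to $x_k$ are of type (b), and

$$\hat t_k^2\ge\hat t_0^2-4L(x_0)\ge\hat t_0^2/2.$$

Since $t^+=(1+O(\omega))t$, it follows that $t_k\ge t_0/2$ for all $k\le k_0$. For $k\ge k_0$, the invariance of $W$ and Lemma 3.4 give

$$1/t_k\le\Psi(x_k)\le C/t_{k_0}+C(k-k_0).$$

Hence $1/t_k\le C(k+1/t_0)$ for all $k$. Now use

$$t_0\ge\tfrac12\omega\|x_0-x^*\|,\qquad\operatorname{dist}(x_k,X^*)\ge t_k,\qquad\|F_0(x_k)\|\ge\tfrac12t_k^{130}.$$

This proves (b) with $\beta=130q$.

For $n>3$, append unknowns $z'\in\mathbb R^{n-3}$ and the equations $z'=0$, and add $\|z'\|<z_1$ to the definition of $\Omega$. The system (1.2) is block diagonal, so the first three coordinates behave as before. ∎

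## 4. Examples

The following examples illustrate the theorems. They are not numerical experiments.

**Example 4.1.** The test problems in [14], taken from Schnabel and Frank [12], have rank $n-1$ or $n-2$ at a solution. Theorem 2.1 applies whenever that solution is isolated and the function is analytic near it. It also applies to

$$F(x)=\big((x_2-x_1^2)^2,\ x_1^5\big).$$

This map is not 2-regular in any direction, and $\Phi$ grows only to tenth order along a parabola. Thus the hypotheses of [4, 9] fail.

**Example 4.2.** Let $f$ be an analytic function of two variables with a strict local minimizer and known minimum value $f^*$. For $F=f-f^*$, the LM step is $-F\nabla f/(\|\nabla f\|^2+\lambda)$. Algorithm 2.1 is then gradient descent with adaptive step sizes. So for planar analytic functions, the $O(\log^2(1/\varepsilon))$ complexity of [4] is attainable without a growth assumption.

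**Example 4.3.** Theorem 3.1 covers the damped Gauss-Newton method and the parameters of [1, 2, 7, 13]. It covers the method of [14] when its line search is capped at $A$. It also covers trust-region and watchdog strategies built from exact LM steps, since every point they generate ends an LM sequence.

The obstruction concerns speed and not convergence. By Lemma 2.1, $x^*$ is an isolated stationary point of $\Phi$. The LM method with a large constant parameter is a descent method, and it converges to $x^*$ from all nearby points.

## 5. Conclusions

Adaptive parameters give nearly linear local convergence at every isolated solution of an analytic system where the Jacobian has rank at least $n-2$. At rank $n-3$, there are polynomial systems on which every LM sequence from an open cone, with a prescribed bound on its step sizes, is sublinear.

A method that is fast on all analytic systems must therefore use something beyond (1.3) with a fixed bound on the step sizes. Our lower bound does not cover unbounded step sizes, scaling matrices, reused Jacobians or extrapolation. Its exponents and number of equations are large, and we have not tried to reduce them. We also leave open whether Theorem 2.1 extends to nonisolated solutions.
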